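# Meta-Submodular Maximization with Approximation Factors Independent of the Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghadiri, Santiago and Shepherd introduced the $\gamma$-meta-submodular functions as a scale of tractability for maximization beyond submodularity. For monotone members of this family whose marginal gains are submodular, they gave an $O(\gamma^2)$-approximation under a matroid constraint, and an $O(\gamma^{3/2})$-approximation in the supermodular case.

We show that for this class the parameter can be removed from the approximation factor. For every $\gamma$, and every matroid of rank $r$ on $n$ elements, we give a $3$-approximation in time $n^{O(\gamma\log(en/r))}$. For fixed $\gamma$ this is quasi-polynomial, and it is polynomial when $r=\Omega(n)$. In the supermodular case the factor is $1.52$. If an arbitrary monotone submodular function is added to such a supermodular objective, we obtain the optimal factor $e/(e-1)+\epsilon$.

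We also give a $((2+\epsilon)\gamma+3)$-approximation in polynomial time. Under a planted clique hypothesis, the leading term $2\gamma$ cannot be improved in time $n^{o(\log n)}$. The best achievable factor therefore drops from about $2\gamma$ to an absolute constant at running time $n^{\Theta(\log n)}$.

## 1 Introduction

A monotone submodular function can be maximized over a matroid within a factor of $e/(e-1)$, and this is best possible [6, 17, 21]. Objectives with complementarities are much less well understood. Even the number of edges induced by a vertex set leads to the densest $k$-subgraph problem, which has no polynomial-time constant-factor approximation under the Exponential Time Hypothesis (ETH) [15].

Some supermodular objectives behave better. The standard example is the diversity function $\sum_{\{i,j\}\subseteq S}d(i,j)$ of a metric $d$, which admits a $2$-approximation over any matroid [5]. Ghadiri, Santiago and Shepherd [10] found a version of the triangle inequality that makes sense for every set function. It is stated in terms of discrete derivatives.

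**Definition 1.** For $f:2^{[n]}\to\mathbb R$, $S\subseteq[n]$ and $i,j\in[n]$, let
$$B_i(S)=f(S+i)-f(S-i),\qquad A_{ij}(S)=B_j(S+i)-B_j(S-i).$$

Thus $A_{ij}=A_{ji}$ and $A_{ii}=0$. The value $B_i(S)$ does not depend on whether $i\in S$, and $A_{ij}(S)$ does not depend on whether $i$ or $j$ is in $S$.

**Definition 2.** The function $f$ is *$\gamma$-meta-submodular* ($\gamma$-MS) [10] if, for all $i,j$ and all nonempty $S$,
$$A_{ij}(S)\le\gamma\,\frac{B_i(S)+B_j(S)}{|S|}.\tag{1}$$
It is *second-order submodular* [13] if every $B_i$ is submodular, that is, if every $A_{ij}(S)$ is non-increasing in $S$.

We write $\mathcal G_\gamma$ for the monotone $\gamma$-MS functions with $f(\emptyset)=0$. We write $\mathcal H_\gamma$ for the second-order submodular members of $\mathcal G_\gamma$, and $\mathcal H_\gamma^+$ for the supermodular members of $\mathcal H_\gamma$. These families grow with $\gamma$, so we assume $\gamma\ge1$.

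The family $\mathcal H^+_\gamma$ contains the diversity functions of $\gamma$-semi-metrics, where $d(i,j)\le\gamma(d(i,k)+d(k,j))$ [10]. It also contains functions with no pairwise structure. Examples are sums of terms $(\sum_{i\in S}w_i)^{3/2}$, where the weights within each term differ by a factor of at most $\gamma/3$ (Appendix A). The family $\mathcal H_\gamma$ allows complements and substitutes to be mixed.

The guarantees of [10] under a matroid constraint are $O(\gamma^22^{4\gamma})$ for $\mathcal G_\gamma$, $O(\gamma^2)$ for $\mathcal H_\gamma$, and $O(\gamma^{3/2})$ for $\mathcal H_\gamma^+$. All of them deteriorate as $\gamma$ grows. Must a larger parameter mean a worse solution? We show that for $\mathcal H_\gamma$ it need only mean a longer computation.

### 1.1 Background, Notation, and Preliminary Results

The matroid $\mathcal M=([n],\mathcal I)$ has rank function $\mathrm{rk}$, rank $r$ and base polytope $\mathcal P$. We may assume that it has no loops and that $r\ge2$. Algorithms are given $\gamma$, a value oracle and an independence oracle. Running time is the expected number of oracle calls and arithmetic operations. An $\alpha$-approximation returns an independent set of expected value at least $\mathrm{OPT}/\alpha$, where $\mathrm{OPT}=\max_{T\in\mathcal I}f(T)$. All objectives vanish on the empty set.

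For $y\in[0,1]^n$, the random set $R\sim y$ contains each $i$ independently with probability $y_i$. The multilinear extension of $f$ is $F(y)=\mathbb E_{R\sim y}f(R)$. It satisfies
$$\nabla_iF(y)=\mathbb E_{R\sim y}B_i(R),\qquad\nabla^2_{ij}F(y)=\mathbb E_{R\sim y}A_{ij}(R).$$
If $f$ is second-order submodular, all third partial derivatives of $F$ are non-positive. We write $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$ and $z(X)=\sum_{j\in X}z_j$.

The following facts are proved in Appendix A. Versions of (a) and (c) appear in [10].

**Lemma 1.** *Let $f\in\mathcal H_\gamma$.*

(a) *For all $R,T\subseteq[n]$,*
$$f(R\cup T)\le f(R)+\sum_{i\in T\setminus R}B_i(R)+\sum_{\{i,j\}\subseteq T\setminus R}A_{ij}(R).$$

(b) *For all $R$ and $i$, we have $\sum_{j\notin R}A_{ij}(R)^-\le B_i(R)$.*

(c) *For all $y\in[0,1]^n$, we have $y^\top\nabla F(y)\le2F(y)$. This also holds for monotone submodular functions.*

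(d) *For all $y\neq0$ and all $i,j$,*
$$\mathbb E_{R\sim y}A_{ij}(R)^+\le\frac{2\gamma}{\|y\|_1}\big(\nabla_iF(y)+\nabla_jF(y)\big)+f([n])\,e^{-\|y\|_1/8}.$$
*This holds for every $f\in\mathcal G_\gamma$.*

(e) $f([n])\le5\gamma n^2\,\mathrm{OPT}$.

We also use standard facts about matroids.

**Lemma 2** ([19]). *For any bases $S,T$ there is a bijection $\pi:T\to S$ that fixes $S\cap T$, such that $S-\pi(j)+j$ is a base for every $j\in T$. In polynomial time one can:*

- *find such a bijection;*
- *test whether a vector $z\ge0$ satisfies $z(X)\le\mathrm{rk}(X)$ for all $X$, and return either a violated set $X$ or a point $x\in\mathcal P$ with $x\ge z$;*
- *write a point of $\mathcal P$ as a convex combination of bases.*

### 1.2 Our Results

Our main result is an approximation factor that does not depend on $\gamma$. It is one end of a trade-off between time and quality.

**Theorem 1.** *Let $f\in\mathcal H_\gamma$. There is a $3$-approximation for maximizing $f$ subject to a matroid constraint that runs in time $n^{O(\gamma\log(en/r))}$. More generally, for every $\alpha\ge3$ there is an $\alpha$-approximation that runs in time $n^{O(1+(\gamma/\alpha)\log(en/r))}$.*

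The hidden constants are absolute. To our knowledge, no factor $o(\gamma)$ was known for $\mathcal H_\gamma$ or $\mathcal H^+_\gamma$ in subexponential time, even under a cardinality constraint.

For supermodular functions the constant is better than $e/(e-1)$. Such a function can therefore be added to a submodular objective with no loss in the approximation factor.

**Theorem 2.** *Let $f\in\mathcal H^+_\gamma$ and let $g$ be monotone submodular, each given by a value oracle. Let $0<\epsilon\le1$. In time $n^{O(\gamma\epsilon^{-2}\log(en/r))}$ one can find $S\in\mathcal I$ such that, for every $T\in\mathcal I$,*
$$\mathbb E[f(S)+g(S)]\ge(1-\epsilon)\big(0.66\,f(T)+(1-1/e)\,g(T)\big).$$

Taking $g=0$ gives a $1.52$-approximation for $\mathcal H_\gamma^+$. For the sum $f+g$, the factor $e/(e-1)$ is optimal. Improving it by a constant needs exponentially many queries, even when $f=0$ [17, 21].

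Next we determine the best polynomial-time factor to leading order.

**Theorem 3.** *Let $f\in\mathcal H_\gamma$ and $0<\epsilon\le1$. There is a deterministic $((2+\epsilon)\gamma+3)$-approximation under a matroid constraint that runs in time $n^{O(1/\epsilon)}$, whatever the value of $\gamma$.*

Under ETH, no polynomial-time algorithm achieves $2\gamma-\epsilon$, even for semi-metric diversity functions [11, Theorem 7]. Under a planted clique hypothesis, the same reduction excludes time $n^{o(\log n)}$ (Proposition 2 in Appendix C). So the logarithm in the exponent of Theorem 1 is needed. Theorem 3 also shows that the factor $O(\gamma^{3/2})$, which was suspected in [11] to be tight, can be improved.

Our last result is unconditional. It shows that $\mathcal H^+_\gamma$ has no approximation scheme, and that Theorem 1 fails without second-order submodularity.

**Theorem 4.** *Consider randomized algorithms for a cardinality constraint.*

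(a) *There is an absolute constant $\gamma_0$ such that every $1.39$-approximation for $\mathcal H^+_{\gamma_0}$ makes $2^{\Omega(n)}$ value queries.*

(b) *For each fixed $\gamma\ge4$, every $(\gamma/2-1)$-approximation for the supermodular members of $\mathcal G_\gamma$ makes $2^{\Omega(n)}$ value queries.*

For fixed $\gamma\ge\gamma_0$, the best achievable factor lies in the following ranges. Only the lower bounds in the first row are conditional.

| Time allowed | $\mathcal H_\gamma$ | $\mathcal H_\gamma^+$ |
|---|---|---|
| polynomial, up to $n^{o(\log n)}$ | $[2\gamma,\ 2\gamma+3]$ | $[2\gamma,\ 2\gamma+3]$ |
| $n^{O(\log n)}$, up to $2^{o(n)}$ | $[1.39,\ 3]$ | $[1.39,\ 1.52]$ |

### 1.3 Techniques

The analyses in [10, 11] use inequality (1), or its continuous analogue, to replace the quadratic term of a Taylor expansion by a multiple of the linear term. That step costs a factor of order $\gamma$. We keep the quadratic term.

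**Quadratic majorants.** To every $x\in\mathcal P$ we attach a quadratic polynomial $Q_x$ with non-negative coefficients such that
$$Q_x(\mathbf 1_T)\ge\lambda f(T)\ \text{ for all }T,\qquad Q_x(x)\le F(x).$$
Here $\lambda$ is an absolute constant, and neither inequality uses (1). We obtain $Q_x$ by averaging second-order expansions along the segment from $0$ to $x$.

**Finding a good point.** Let $T$ be optimal. It now suffices to find $x$ such that $Q_x(x)$ is almost as large as $Q_x(\mathbf 1_T)$. Maximizing one quadratic does not achieve this, because $Q_x$ changes with $x$ and can greatly overestimate $f$ elsewhere. Instead, we show that if $x$ fails, then one of $n+1$ multiplicative updates moves it closer to $\mathbf 1_T$ in relative entropy. One of these updates is the default. By (1), each of the others makes progress $\Omega(r/\gamma)$ whenever it is needed. The initial distance is $r\ln(n/r)$, so only $O(\gamma\log(n/r))$ steps depart from the default. We enumerate those steps.

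**Rounding.** Positive second derivatives make the usual rounding procedures lossy. We use a random sequence of swaps, with a rate chosen so that only an $O(\gamma/r)$ fraction of the value is lost. Matroids of small rank are treated separately.

### 1.4 Additional Related Work

The closest earlier algorithm is due to Abboud, Cohen-Addad, Lee and Manurangsi [1]. Under a cardinality constraint, they give a quasi-polynomial approximation scheme for metric diversity, and the factor $e/(e-1)+\epsilon$ when a monotone submodular function is added. They reduce to additive approximation of densest $k$-subgraph [4], in the tradition of algorithms for dense instances [2]. This uses an explicit, fixed matrix of distances. In that special case their coefficient on the diversity term is $1-\epsilon$, which is better than our $0.66$.

Negative-type distances admit a polynomial-time approximation scheme over matroids [7]. Bai and Bilmes [3] study general sums of submodular and supermodular functions, with guarantees that depend on curvature.

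Several of our tools have precedents. Bounding the number of failed linear tests by a potential is the argument behind the regularity lemma of [20] and private multiplicative weights [12]. Linear majorants underlie non-oblivious submodular maximization [8, 22] and are treated abstractly in [18]. Our rounding adapts the Poisson swap process of Ganz Rozenman, Kulik, Schwartz and Singh [9]. Theorem 4 uses the hidden-set method of [16, 17, 21].

## 2 A Branching Multiplicative Weights Algorithm

In this section we reduce maximization to the construction of majorants. A *quadratic* will always mean a polynomial
$$Q(y)=c+p^\top y+\tfrac12y^\top My,$$
where $c$, $p$ and $M$ are non-negative and $M$ is symmetric with zero diagonal. We call $Q$ *$\kappa$-balanced* if $M_{ij}\le\frac\kappa r(p_i+p_j)$ for all $i,j$.

Given such a quadratic, order the elements by non-increasing $p_i$, breaking ties arbitrarily. Define vectors $v^1,\dots,v^n$ by setting $v^i_j=M_{ij}$ if $j$ comes after $i$, and $v^i_j=0$ otherwise. Then
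$$Q(y)=c+\sum_iy_i\big(p_i+\langle v^i,y\rangle\big),\qquad\|v^i\|_\infty\le\frac{2\kappa p_i}r.\tag{2}$$
Given also $x\in\mathcal P$, define $v^0$ by $v^0_i=p_i+\langle v^i,x\rangle$. Thus $Q(x)=c+\langle v^0,x\rangle$.

Algorithm 1 has parameters $\kappa$, $\eta\in(0,1]$ and $\Lambda\ge1$. It calls a subroutine that maps points of $\mathcal P$ to quadratics, and it never uses their constant terms. Put
$$L=\Big\lfloor\frac{2\kappa\ln(n/r)}{\Lambda\eta^2}\Big\rfloor,\qquad N=L+\Big\lceil\frac{2n^{11}}\eta\Big\rceil.$$

> **Algorithm 1.** Call $\mathrm{Search}(\frac rn\mathbf 1,0,0)$, where $\mathrm{Search}(z,t,\ell)$ does the following.
>
> 1. While some set $X$ has $z(X)>(1+\eta)\mathrm{rk}(X)$, divide $z_j$ by $1+\eta$ for all $j\in X$.
> 2. Find $x\in\mathcal P$ with $z\le(1+\eta)x$. Obtain a quadratic $Q$ from the subroutine at $x$, and record $(x,Q)$.
> 3. If $t=N$, return.
> 4. For each $i\in\{0,1,\dots,n\}$ with $v^i\ne0$, let $\ell'=\ell$ if $i=0$ and $\ell'=\ell+1$ otherwise. If $\ell'\le L$, call $\mathrm{Search}(z',t+1,\ell')$, where $z'_j=z_j\big(1+\eta v^i_j/\|v^i\|_\infty\big)$.

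Each call starts with $\|z\|_1\le(1+\eta)^2r$. Each iteration of step 1 lowers $\|z\|_1$ by more than $\eta$, so there are at most $4n/\eta$ iterations. A call is identified by a sequence of at most $N$ indices, at most $L$ of which are nonzero. Hence there are at most $(N+1)(Nn+1)^L$ calls.

**Lemma 3.** *Suppose every quadratic returned by the subroutine is $\kappa$-balanced, with all entries of $p$ and $M$ at most $W$. Then for every base $T$, some recorded pair $(x,Q)$ satisfies*
$$Q(\mathbf 1_T)\le\Lambda(1+\eta)^4\big(Q(x)+Wn^{-9}\big).$$

*Proof.* Let $\beta=(1+\eta)^2$, and consider the potential
$$D(z)=\sum_{j\in T}\ln\frac1{z_j}+\|z\|_1-r.$$
It is non-negative, because $\ln(1/s)+s-1\ge0$ for $s>0$. Its initial value is $r\ln(n/r)\le n$.

An iteration of step 1 changes $D$ by
$$|T\cap X|\ln(1+\eta)-\frac{\eta}{1+\eta}z(X)\le\mathrm{rk}(X)\big(\ln(1+\eta)-\eta\big)\le0.$$
Now consider an update in step 4, and let $u=v^i/\|v^i\|_\infty\in[0,1]^n$. We have $\ln(1+\eta u_j)\ge\eta u_j/(1+\eta)$ and $z\le(1+\eta)x$. Therefore
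$$D(z)-D(z')=\sum_{j\in T}\ln(1+\eta u_j)-\eta\langle u,z\rangle\ge\frac\eta{1+\eta}\big(\langle u,\mathbf 1_T\rangle-\beta\langle u,x\rangle\big).\tag{3}$$

We follow a path down the recursion tree, choosing each step by the first case that applies.

*Case 1: some $i\in[n]$ has $p_i+\langle v^i,\mathbf 1_T\rangle>\Lambda\beta v^0_i$.* Then
$$\langle v^i,\mathbf 1_T\rangle-\beta\langle v^i,x\rangle>(\Lambda\beta-1)p_i\ge2\Lambda\eta p_i.$$
In particular $v^i\ne0$. We take branch $i$. By (2) and (3), the potential falls by at least $\Lambda\eta^2r/(2\kappa)$.

*Case 2: $\langle v^0,\mathbf 1_T\rangle>\beta\langle v^0,x\rangle+n^{-10}\|v^0\|_\infty$.* We take branch $0$. By (3), the potential falls by at least $\eta n^{-10}/2$.

Since $D\ge0$, Case 1 can arise at most $L$ times and Case 2 at most $2n^{11}/\eta$ times. So every branch we ask for exists in the tree, and we reach a call where neither case applies. At that call, (2) gives
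$$Q(\mathbf 1_T)\le c+\Lambda\beta\langle v^0,\mathbf 1_T\rangle\le\Lambda\beta^2\big(c+\langle v^0,x\rangle+n^{-10}\|v^0\|_\infty\big).$$
The lemma follows because $c+\langle v^0,x\rangle=Q(x)$ and $\|v^0\|_\infty\le nW$. ∎

The lemma requires no relation between the quadratics returned at different points. We turn next to rounding.

**Lemma 4.** *Let $f\in\mathcal G_\gamma$ satisfy $y^\top\nabla F(y)\le2F(y)$ on $[0,1]^n$. Let $U=f([n])$ and suppose $r\ge4\gamma$. Given $x\in\mathcal P$, one can find in polynomial time a random base $S$ with*
$$\mathbb Ef(S)\ge\Big(1-\frac{16\gamma}r\Big)F(x)-U\big(n^{-9}+2re^{-r/8}\big).$$

*Proof.* Put $\theta=2\gamma/r\le1/2$, $\xi=Ue^{-r/8}$ and $q_0=n^{-10}$. Write $x$ as the mean of a distribution on bases. Start from any base $S$, and run a Poisson process on $[q_0,1]$ whose rate at time $q$ is
$$\frac r{q(1-\theta q)}.$$
At each event, draw a fresh base $T$ from the distribution and find $\pi:T\to S$ as in Lemma 2. Choose $j\in T$ uniformly, put $i=\pi(j)$, and replace $S$ by $S-i+j$. Given the past, $i$ is uniform on $S$ and $j$ has distribution $x/r$. The expected number of events is $O(r\log n)$. We output the base held at time $1$.

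At time $q$, let $y=q\mathbf 1_S+(1-q)x$, so that $\|y\|_1=r$. All derivatives below are evaluated at $y$. By multilinearity and Lemma 1(d), a swap changes $F(y)$ by
$$q(\nabla_jF-\nabla_iF)-q^2\nabla^2_{ij}F\ \ge\ q(1-\theta q)\nabla_jF-q(1+\theta q)\nabla_iF-q^2\xi.$$
This is also valid when $i=j$. Between events, $F(y)$ changes at rate $(\mathbf 1_S-x)^\top\nabla F$.

Let $m(q)=\mathbb EF(y)$. The base $S$ is a finite-state Markov process, and its forward equation gives
$$\begin{aligned}
m'(q)&\ge\mathbb E\Big[(\mathbf 1_S-x)^\top\nabla F+x^\top\nabla F-\frac{1+\theta q}{1-\theta q}\mathbf 1_S^\top\nabla F\Big]-\frac{rq\xi}{1-\theta q}\\
&\ge-4\theta\,\mathbb E\big[q\mathbf 1_S^\top\nabla F\big]-2r\xi\\
&\ge-8\theta\,m(q)-2r\xi.
\end{aligned}$$
The last step uses $q\mathbf 1_S\le y$, $\nabla F\ge0$ and the hypothesis on $F$. Hence $m(1)\ge e^{-8\theta}m(q_0)-2r\xi$.

All partial derivatives of $F$ lie in $[0,U]$, so $m(q_0)\ge F((1-q_0)x)\ge F(x)-Un^{-9}$. Finally, $m(1)=\mathbb Ef(S)$ and $e^{-8\theta}\ge1-16\gamma/r$. ∎

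We now specify what the subroutine must provide. From here on, fix
$$\delta=10^{-3},\qquad\kappa=4\gamma/\delta.$$

**Definition 3.** Let $0<\lambda\le1$. A monotone function $f$ *has $\lambda$-majorants* if for every $x\in\mathcal P$ there is a quadratic $Q_x$, with coefficients $c,p,M$, such that:

- **(M1)** $Q_x(\mathbf 1_T)\ge\lambda f(T)$ for all $T\subseteq[n]$;
- **(M2)** $Q_x(x)\le F(x)$;
- **(M3)** $M_{ij}\le\frac\kappa r(p_i+p_j)+f([n])e^{-\delta r/8}$ for all $i,j$;
- **(M4)** each entry of $p$ and $M$ is the mean of a random variable with values in $[0,2f([n])]$ that can be sampled in polynomial time.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/6$ and $1\le\Lambda\le n$, and suppose*
$$r\ge C\gamma\eta^{-2}\ln(en/r).\tag{4}$$
*Let $f=f_1+f_2$, where $f_1\in\mathcal H_\gamma$ and $f_2$ is monotone submodular, possibly zero. Suppose each $f_k$ has $\lambda_k$-majorants with $\lambda_k\ge1/3$. Then in time $n^{O(1+\gamma\log(n/r)/(\Lambda\eta^2))}$ one can find a base $S$ with*
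$$\mathbb Ef(S)\ge\frac{1-6\eta}\Lambda\,V,\qquad\text{where }V=\max_{T\in\mathcal I}\big(\lambda_1f_1(T)+\lambda_2f_2(T)\big).$$

*Proof.* By (4), we have $n\ge r\ge C\gamma\eta^{-2}$ and
$$\ln n\le\ln(en/r)+\ln r\le r/C+\sqrt r\le2r/\sqrt C.$$
For large enough $C$, it follows that $e^{-\delta r/8}\le n^{-10}$, that $16\gamma/r\le\eta$, and that $\gamma$, $1/\eta$ and $L$ are at most $n$. In particular, Algorithm 1 makes $n^{O(1+L)}$ calls.

Let $U=f([n])$ and $\tau=Un^{-10}$. Lemma 1(e) and the subadditivity of $f_2$ give $U\le6n^3\,\mathrm{OPT}\le18n^3V$.

Let $Q_x$ be the sum of the two majorants at $x$, with coefficients $c,p,M$. The subroutine samples to obtain estimates $\hat p,\hat M$ with additive error at most $\tau$ in each entry, keeping $\hat M$ symmetric with zero diagonal. The logarithm of the number of calls is polynomial in $n$. By Hoeffding's inequality, polynomially many samples per entry make all estimates in the entire run accurate with probability at least $1-n^{-7}$. Assume that this happens.

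The subroutine returns the quadratic $Q$ with coefficients $c$, $\hat p_i+\tau$ and $(\hat M_{ij}-2\tau)^+$. These satisfy
$$p_i\le\hat p_i+\tau\le p_i+2\tau,\qquad M_{ij}-3\tau\le(\hat M_{ij}-2\tau)^+\le(M_{ij}-\tau)^+.$$
So $Q$ is $\kappa$-balanced by (M3), its entries are at most $3U$, and $|Q-Q_x|\le Un^{-7}$ on $[0,1]^n$.

By monotonicity, some base $T$ attains $V$. Apply Lemma 3 to $T$. For the resulting point $x$, (M1) and (M2) give
$$F(x)\ge Q_x(x)\ge\frac V{\Lambda(1+\eta)^4}-3Un^{-7}.$$
We round every recorded point by Lemma 4 and return the best base. That lemma applies because $f\in\mathcal G_\gamma$ and Lemma 1(c) holds for both summands. Accounting for the probability that an estimate fails, we obtain
$$\mathbb Ef(S)\ge\frac{1-\eta}{(1+\eta)^4}\cdot\frac V\Lambda-5Un^{-7}\ge(1-5\eta)\frac V\Lambda-\frac{90V}{n^4}\ge(1-6\eta)\frac V\Lambda.$$
The last step uses $\Lambda/\eta\le n^2$ and $n\ge10$. ∎

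## 3 General Second-Order Submodular Functions

We now construct majorants for all of $\mathcal H_\gamma$. The difficulty is that $A_{ij}$ may be negative, and (1) gives no lower bound on it. We discard the negative entries and use Lemma 1(b) to pay for doing so.

**Lemma 5.** *Every $f\in\mathcal H_\gamma$ has $0.34$-majorants.*

*Proof.* Fix $x\in\mathcal P$ and let $G(b)=F(bx)$. We first build a quadratic for a single $b\in[\delta,1)$. Put
$$u_i=1-bx_i,\qquad d_i=\nabla_iF(bx),\qquad H^\pm_{ij}=\mathbb E_{R\sim bx}A_{ij}(R)^\pm,$$
and define
$$Q^b(y)=G(b)+\sum_iu_id_i\,y_i+\frac12\sum_{i,j}u_iu_jH^+_{ij}\,y_iy_j.$$

For $R\sim bx$, the event $i\notin R$ has probability $u_i$ and is independent of $B_i(R)$. Likewise, $R\cap\{i,j\}$ is independent of $A_{ij}(R)$. Taking expectations in Lemma 1(a) and (b), and using $f(T)\le f(R\cup T)$, we get
$$f(T)\le Q^b(\mathbf 1_T),\qquad\sum_ju_jH^-_{ij}\le d_i.\tag{5}$$

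Next we bound $Q^b(x)$. We have $2x_ix_j\le x_i^2u_j/u_i+x_j^2u_i/u_j$. The symmetry of $H^-$ and (5) therefore give
$$\sum_{i,j}x_ix_jH^-_{ij}\le\sum_i\frac{x_i^2}{u_i}\sum_ju_jH^-_{ij}\le\sum_i\frac{x_i^2d_i}{u_i}.$$
Since $G''(b)=\sum_{i,j}x_ix_j(H^+_{ij}-H^-_{ij})$ and $u_iu_j\le1$, it follows that
$$Q^b(x)\le G(b)+\frac12G''(b)+\sum_ix_id_i\Big(u_i+\frac{x_i}{2u_i}\Big).$$
Write $s=1-b$. The expression in parentheses is a convex function of $x_i\in[0,1]$. Its values at the endpoints are $1$ and $s+\frac1{2s}$, and the second is the larger. Also $\sum_ix_id_i=G'(b)$. Thus
$$Q^b(x)\le G(b)+\Big(s+\frac1{2s}\Big)G'(b)+\frac12G''(b).\tag{6}$$

We now average over $b$. Let $\mu(s)=(7s^2-2s^4)/5$. Then $\mu(0)=\mu'(0)=0$, $\mu(1)=1$ and $\mu'\ge0$ on $[0,1]$. Moreover,
$$\mu(s)+\Big(s+\frac1{2s}\Big)\mu'(s)+\frac12\mu''(s)=2.8+s^2-2s^4\le2.925.\tag{7}$$
Define
$$Q_x=\frac1{2.925}\int_\delta^1\mu'(1-b)\,Q^b\,db.$$
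The total weight is $\mu(1-\delta)/2.925$, which lies between $0.34$ and $1$. So (5) gives (M1).

For (M2), integration by parts gives
$$\begin{aligned}
\int_\delta^1\mu'(1-b)G(b)\,db&=\mu(1-\delta)G(\delta)+\int_\delta^1\mu(1-b)G'(b)\,db,\\
\int_\delta^1\mu'(1-b)G''(b)\,db&=-\mu'(1-\delta)G'(\delta)+\int_\delta^1\mu''(1-b)G'(b)\,db.
\end{aligned}$$
Combining these with (6), (7) and $G,G'\ge0$, we obtain
$$2.925\,Q_x(x)\le G(\delta)+2.925\big(G(1)-G(\delta)\big)\le2.925\,F(x).$$

For (M3), note that $\|bx\|_1\ge\delta r$. By Lemma 1(d),
$$u_iu_jH^+_{ij}\le\frac{2\gamma}{\delta r}(u_id_i+u_jd_j)+f([n])e^{-\delta r/8},$$
and this inequality survives the averaging. For (M4), we sample $b$ with density proportional to $\mu'(1-b)$ and then sample $R\sim bx$. ∎

For matroids of small rank we use the following lemma. Its proof does not use (1).

**Lemma 6.** *For $f\in\mathcal H_\gamma$ and every integer $t\ge1$, there is a deterministic $5\lceil r/t\rceil$-approximation that runs in time $n^{O(t)}$.*

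*Proof.* For each independent set $Y=\{y_1,\dots,y_k\}$ with $k\le t$, define a function on the subsets of $[n]\setminus Y$ by
$$f_Y(X)=f(X\cup Y)-f(X)=\sum_{l=1}^kB_{y_l}\big(X\cup\{y_1,\dots,y_{l-1}\}\big).$$
This function is non-negative and submodular. Lee et al. [14] give a deterministic polynomial-time $5$-approximation for maximizing any non-negative submodular function over a matroid. Apply it to $f_Y$ on the contraction $\mathcal M/Y$ to obtain a set $X_Y$. Return the best of the sets $X_Y\cup Y$.

Split an optimal base into $\lceil r/t\rceil$ blocks of size at most $t$, and add the blocks one at a time. Some block $Y$ raises the value by at least $\mathrm{OPT}/\lceil r/t\rceil$. The union of the earlier blocks is independent in $\mathcal M/Y$. Hence
$$f(X_Y\cup Y)\ge f_Y(X_Y)\ge\frac{\mathrm{OPT}}{5\lceil r/t\rceil}.\qquad∎$$

**Theorem 1 (restated).** *For $f\in\mathcal H_\gamma$ and $\alpha\ge3$, there is an $\alpha$-approximation under a matroid constraint that runs in time $n^{O(1+(\gamma/\alpha)\log(en/r))}$.*

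*Proof.* Let $\eta=1/400$. Suppose first that (4) holds. Apply Proposition 1 with $f_2=0$, $\Lambda=\min\{\alpha/3,n\}$ and the majorants of Lemma 5. Since $0.34(1-6\eta)>1/3$, the expected value is at least $\mathrm{OPT}/\alpha$. The running time is as claimed when $\Lambda=\alpha/3$. When $\Lambda=n$ it is polynomial, by (4).

If (4) fails, then $r=O(\gamma\log(en/r))$. For $\alpha<5$, we enumerate all bases in time $n^{O(r)}$. For $\alpha\ge5$, we apply Lemma 6 with $t=\lceil r/\lfloor\alpha/5\rfloor\rceil\le1+10r/\alpha$. ∎

## 4 Second-Order Submodularity with Supermodularity

When $f$ is supermodular, every $B_i$ is a monotone submodular function. We can then expand each marginal gain separately. The next lemma tells us where to expand.

**Lemma 7.** *There are a number $\rho\in(1.5,1.51)$ and a continuous function $\varphi:[0,1]\to[0,1]$ such that, for every continuously differentiable $h$,*
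$$\int_0^1\big[h(\varphi(a))+a\,h'(\varphi(a))\big]\,da=\rho\int_0^1h(s)\,ds-(\rho-1)h(0).$$

*Proof.* For $\rho\in[1.5,1.51]$, put
$$\omega=\sqrt{\rho-1/4},\qquad a(t)=\frac{\rho-1}\omega e^{t/2}\sin\omega t,\qquad t_*=\frac{\pi-\arctan2\omega}\omega.$$
Then $a''-a'+\rho a=0$, $a(0)=0$ and $a'(0)=\rho-1$. The derivative $a'$ is positive on $[0,t_*)$ and vanishes at $t_*$. We also have
$$a(t_*)=\frac{\rho-1}{\sqrt\rho}\,e^{t_*/2}.$$
This equals $0.994\ldots$ at $\rho=1.5$ and $1.006\ldots$ at $\rho=1.51$. Fix an intermediate $\rho$ for which $a(t_*)=1$.

Let $s(t)=\int_0^ta$. Integrating the differential equation gives $a'-a+\rho s=\rho-1$, and hence $s(t_*)=1$. So $a$ and $s$ are both increasing bijections from $[0,t_*]$ to $[0,1]$. Define $\varphi$ by $\varphi(a(t))=s(t)$.

Since $a\,h'(s)=\frac d{dt}h(s)$, the left side of the claimed identity equals
$$\int_0^{t_*}\Big(h(s)+\frac d{dt}h(s)\Big)a'\,dt=\int_0^{t_*}(a'-a'')\,h(s)\,dt-(\rho-1)h(0).$$
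The identity follows from $a'-a''=\rho a=\rho s'$. ∎

**Lemma 8.** *Every $f\in\mathcal H_\gamma^+$ has $0.66$-majorants.*

*Proof.* Fix $x\in\mathcal P$. Let $b(a)=\delta+(1-\delta)\varphi(a)$, and define
$$Q_x(y)=0.66\int_0^1\Big[y^\top\nabla F(b(a)x)+a\,y^\top\nabla^2F(b(a)x)\,y\Big]\,da.$$
The coefficients are non-negative because $f$ is monotone and supermodular.

For (M1), fix $T$ and $a$, and let $w=b(a)x$. Let $w'$ be the coordinatewise maximum of $w$ and $a\mathbf 1_T$, so that $0\le w'-w\le a\mathbf 1_T$. The function $\nabla_iF$ is non-decreasing, and it is concave along non-negative directions. Hence
$$\nabla_iF(a\mathbf 1_T)\le\nabla_iF(w')\le\nabla_iF(w)+a\sum_{j\in T}\nabla^2_{ij}F(w).$$
Sum over $i\in T$ and integrate over $a$. The left side becomes $f(T)$, and the right side becomes $Q_x(\mathbf 1_T)/0.66$.

For (M2), let $G(b)=F(bx)$ and $h(s)=G'(\delta+(1-\delta)s)\ge0$. By Lemma 7,
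$$\frac{Q_x(x)}{0.66}=\int_0^1\Big[h(\varphi(a))+\frac{a\,h'(\varphi(a))}{1-\delta}\Big]da\le\frac\rho{1-\delta}\int_0^1h(s)\,ds\le\frac\rho{(1-\delta)^2}F(x).$$
This suffices because $0.66\cdot1.51<(1-\delta)^2$.

The coefficients of $Q_x$ are
$$p=0.66\int_0^1\nabla F(b(a)x)\,da,\qquad M=0.66\int_0^12a\,\nabla^2F(b(a)x)\,da.$$
Since $b(a)\ge\delta$, Lemma 1(d) gives (M3) with $\kappa=4\gamma/\delta$. For (M4), we sample $a$ uniformly and then sample $R\sim b(a)x$. ∎

The corresponding statement for submodular functions is known [8, 22]. We include its short proof.

**Lemma 9.** *Every monotone submodular function has $(1-1/e)$-majorants with $M=0$.*

*Proof.* Let $F$ be the multilinear extension of the function $g$, and let $G(b)=F(bx)$. Submodularity and monotonicity give $g(T)\le G(b)+\mathbf 1_T^\top\nabla F(bx)$ for every $b\in[0,1]$. Define
$$Q_x(y)=\int_0^1e^{b-1}\big(G(b)+y^\top\nabla F(bx)\big)\,db.$$
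The total weight is $1-1/e$, which gives (M1). Also $Q_x(x)=\int_0^1(e^{b-1}G(b))'\,db=F(x)$, which is (M2). Conditions (M3) and (M4) are immediate. ∎

**Theorem 2 (restated).** *Let $f\in\mathcal H^+_\gamma$ and let $g$ be monotone submodular. In time $n^{O(\gamma\epsilon^{-2}\log(en/r))}$ one can find $S\in\mathcal I$ with $\mathbb E[f(S)+g(S)]\ge(1-\epsilon)(0.66f(T)+(1-1/e)g(T))$ for all $T\in\mathcal I$.*

*Proof.* Let $\eta=\epsilon/6$. If (4) holds, apply Proposition 1 with $\Lambda=1$ and the majorants of Lemmas 8 and 9. Otherwise $r=O(\gamma\epsilon^{-2}\log(en/r))$, and we enumerate all bases. ∎

## 5 Conclusions

For second-order submodular functions, the meta-submodularity parameter plays two different roles. In polynomial time it determines the approximation factor, which is about $2\gamma$ under standard assumptions. In quasi-polynomial time an absolute constant is achievable, and the parameter enters only through the running time.

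We have not determined the optimal constants. They lie in $[1.39,3]$ in general and in $[1.39,1.52]$ for supermodular functions. We also do not know whether the exponent in Theorem 1 must grow with $\gamma$.

## A Appendix: Preliminaries

*Proof of Lemma 1.* If $X$ is disjoint from $R$, the submodularity of $B_i$ gives
$$B_i(R\cup X)\le B_i(R)+\sum_{j\in X}A_{ij}(R).\tag{8}$$

(a) Add the elements of $T\setminus R$ one at a time, and apply (8) to each marginal gain.

(b) Apply (8) to $X=\{j\notin R:A_{ij}(R)<0\}$. The left side is non-negative.

(c) The function $h(t)=y^\top\nabla F(ty)$ is non-negative and concave on $[0,1]$. Hence $F(y)=\int_0^1h\ge h(1)/2$. For a submodular function, $h$ is non-increasing and $F(y)\ge h(1)$.

(d) When $|R|\ge\|y\|_1/2$, inequality (1) gives $A_{ij}(R)^+\le\frac{2\gamma}{\|y\|_1}(B_i(R)+B_j(R))$. The complementary event has probability at most $e^{-\|y\|_1/8}$ by the Chernoff bound. On that event we use $A_{ij}(R)^+\le B_j(R+i)\le f([n])$.

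(e) By (a) with $R=\emptyset$, the value $f([n])$ is at most the sum of the values of all singletons and pairs. There are at most $n^2$ of these, and the independent ones have value at most $\mathrm{OPT}$. If $\{i,j\}$ is dependent, then $i$ and $j$ are parallel. Since $r\ge2$, there is a third element $k$ such that $\{i,k\}$ and $\{j,k\}$ are independent. By (1),
$$f(\{i,j\})\le f(\{i,j,k\})\le f(\{k\})+(1+\gamma)\big(B_i(\{k\})+B_j(\{k\})\big)\le5\gamma\,\mathrm{OPT}.\qquad∎$$

**The examples in Section 1.** Let $\psi(0)=0$, and let $\psi'$ be non-negative, non-decreasing and concave. Let $w$ have positive entries that differ by a factor of at most $\Delta$. Then $f(S)=\psi(w(S))$ is monotone, supermodular and second-order submodular.

To check (1), use $\psi'(t+w_j)-\psi'(t)\le w_j\psi'(t)/t$. If $S'=S-i-j$ is nonempty, this gives
$$A_{ij}(S)\le\frac{w_j}{w(S')}B_i(S')\le\frac{3\Delta}{|S|}B_i(S).$$
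If $S\subseteq\{i,j\}$, then (1) holds with $\gamma=1$ by monotonicity. So $f\in\mathcal H^+_{3\Delta}$, and this family is closed under sums.

## B Appendix: Polynomial Time

We combine Lemma 6 with the local search analysis of [10, Theorem 2]. We repeat that analysis to keep track of the constant.

*Proof of Theorem 3.* Let $\xi=\epsilon/8$. Suppose first that $r-1<2\gamma/\xi$, so that $r\le17\gamma/\epsilon$. Lemma 6 with $t=\lceil85/\epsilon\rceil$ gives a factor of at most $5\lceil\gamma/5\rceil\le2\gamma+3$.

Now suppose $r-1\ge2\gamma/\xi$. By Lemma 6 with $t=1$, we can find a base $S$ of value at least $\mathrm{OPT}/(5r)$. Apply feasible single swaps as long as one of them raises the value by a factor greater than $1+\xi/r$. This stops after $O(r\log(5r)/\xi)$ swaps.

Let $T$ be an optimal base and take $\pi:T\to S$ from Lemma 2. For $j\in T\setminus S$ and $i=\pi(j)$, the stopping rule gives $B_j(S-i)\le B_i(S)+\xi f(S)/r$. Applying (1) at $S-i$, we get
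$$B_j(S)=B_j(S-i)+A_{ij}(S-i)\le\Big(1+\frac{2\gamma}{r-1}\Big)\Big(B_i(S)+\frac\xi rf(S)\Big).$$
Lemma 1(c) gives $\sum_{i\in S}B_i(S)\le2f(S)$. Therefore
$$\sum_{j\in T\setminus S}B_j(S)\le(1+\xi)(2+\xi)f(S)\le(2+4\xi)f(S).$$
Finally, Lemma 1(a) and (1) yield
$$f(T)\le f(S)+(1+\gamma)\sum_{j\in T\setminus S}B_j(S)\le(2\gamma+3+8\xi\gamma)f(S).\qquad∎$$

## C Appendix: Lower Bounds

We first record the standard reduction to diversity maximization (see [1, 5, 11]). We use the following form of the planted clique hypothesis. For every fixed $p\in(0,1)$, no randomized algorithm running in time $n^{o(\log n)}$ distinguishes $G(n,p)$, with constant advantage, from $G(n,p)$ with a planted clique of size $\lceil n^{1/3}\rceil$.

**Proposition 2.** *Under this hypothesis, for fixed $\gamma\ge1$ and $\epsilon>0$, there is no $(2\gamma-\epsilon)$-approximation for $\mathcal H_\gamma^+$ under a cardinality constraint that runs in time $n^{o(\log n)}$.*

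*Proof.* Give edges distance $2\gamma$ and non-edges distance $1$. This is a $\gamma$-semi-metric, so its diversity function lies in $\mathcal H^+_\gamma$. Let $r=\lceil n^{1/3}\rceil$. With a planted clique, the optimum is $2\gamma\binom r2$. Without one, the Chernoff bound and a union bound show that, with high probability, every $r$-set spans at most $2p\binom r2$ edges. The optimum is then at most $(1+4\gamma p)\binom r2$. For small enough $p$, a $(2\gamma-\epsilon)$-approximation distinguishes the two cases. ∎

*Proof of Theorem 4.* Both parts use the same setup. Let $m$ be a large multiple of $4$, and let $n=dm$ for a large constant integer $d$. Let $T$ be a uniformly random set of size $r$, where $r$ is also the cardinality bound. Define
$$f_T(S)=\Phi(z(S)),\qquad z(S)=(a,b)=\Big(\frac{|S\cap T|}m,\frac{|S\setminus T|}m\Big),$$
where $\Phi$ is continuously differentiable and piecewise polynomial.

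Let $e_i=(1,0)$ if $i\in T$ and $e_i=(0,1)$ otherwise. For $i\ne j$,
$$\begin{aligned}
B_i(S)&=\int_0^{1/m}\partial_{e_i}\Phi\big(z(S-i)+se_i\big)\,ds,\\
A_{ij}(S)&=\int_0^{1/m}\!\!\int_0^{1/m}\partial_{e_i}\partial_{e_j}\Phi\big(z(S-i-j)+se_i+te_j\big)\,ds\,dt.
\end{aligned}$$
So the signs and monotonicity of the derivatives of $\Phi$ pass to the differences of $f_T$. Suppose that, at the points in these integrals, the first partial derivatives are at least $c_1(a+b)$ and the second partial derivatives are at most $c_2$. Then for nonempty $S$,
$$B_i(S)\ge\frac{c_1|S|}{2m^2},\qquad A_{ij}(S)\le\frac{c_2}{m^2},\tag{9}$$
so (1) holds with $\gamma=c_2/c_1$.

In each part we exhibit a non-decreasing function $G$ such that, for every fixed $S$,
$$\Pr_T\big[f_T(S)\ne G(|S|/m)\big]\le e^{-\Omega(n)}.\tag{10}$$
Consider an algorithm that makes at most $2^{cn}$ queries, for a small constant $c>0$. Fix its random choices and run it on the function $S\mapsto G(|S|/m)$. Take a union bound over its queries and its output. With probability $1-o(1)$, it behaves identically on $f_T$ and obtains value at most $G(r/m)$. The optimum is at least $f_T(T)$ and does not depend on $T$. So the algorithm's approximation factor is at least $f_T(T)/G(r/m)-o(1)$.

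**(a)** Let $r=5m/4$. Fix a large integer $k\ge4$ and a small $\nu>0$. For $a,b\ge0$, put $u=(1-b/k)^+$ and $v=(u-a)^+$. Define
$$\Phi_0(a,b)=a+b-\frac k{k+1}+\Big(\frac k{k+1}-\frac12\Big)u^{k+1}+\frac12u^{k-1}v^2,$$
and let
$$G(b)=\Phi_0(0,b)=b-\frac k{k+1}\big(1-u^{k+1}\big).$$
Write $\chi$ for the indicator of $v>0$. The second derivatives of $\Phi_0$ are
$$\begin{aligned}
\partial_{aa}\Phi_0&=u^{k-1}\chi,\\
k\,\partial_{ab}\Phi_0&=(k-1)u^{k-2}v+u^{k-1}\chi,\\
k^2\,\partial_{bb}\Phi_0&=\tbinom k2u^{k-1}+\tbinom{k-1}2u^{k-3}v^2+2(k-1)u^{k-2}v+u^{k-1}\chi.
\end{aligned}$$
They are non-negative and non-increasing in both variables. At $a=0$, all three second derivatives equal $G''(b)=u^{k-1}$, and both first derivatives equal $G'(b)=1-u^k$.

Now set
$$\Phi(a,b)=\begin{cases}G(a+b)&\text{if }a\le\nu,\\ \Phi_0(a-\nu,b+\nu)&\text{if }a\ge\nu.\end{cases}$$
The two pieces agree to second order along $a=\nu$. Hence the second derivatives of $\Phi$ lie in $[0,1]$ and are non-increasing. Both $\Phi$ and its gradient vanish at the origin. It follows that $f_T$ is monotone, supermodular and second-order submodular.

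We check (1). For $b\ge k$ we have $\Phi(a,b)=G(a+b)=a+b-k/(k+1)$, which is affine. So $A_{ij}(S)=0$ when $|S|\ge(k+2)m$.

For smaller sets, only points with $a+b\le k+3$ matter. The gradient of $\Phi$ is non-decreasing, so both partial derivatives at $(a,b)$ are at least $G'(\min\{a+b,\nu\})$. On this region, that is at least $c_1(a+b)$ for some $c_1>0$ that depends only on $k$ and $\nu$. By (9), we have $f_T\in\mathcal H^+_{\gamma_0}$ with $\gamma_0=\max\{1,1/c_1\}$.

Next we check (10). If $|S|\ge(k+2)m$, then $b\ge k$ and $f_T(S)=G(|S|/m)$. Otherwise, for large enough $d$, the mean of $|S\cap T|$ is at most $\nu m/2$. The Chernoff bound for sampling without replacement then gives $\Pr[a>\nu]\le e^{-\nu m/6}$.

Finally, as $\nu\to0$ we have $f_T(T)=\Phi(5/4,0)\to3/4$. As $k\to\infty$ we have $G(5/4)\to1/4+e^{-5/4}$. The ratio of these limits is $1.397\ldots$. Fixing $k$ and $\nu$ so that the ratio exceeds $1.395$ proves (a).

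**(b)** Let $r=m$, $K=\gamma/2-1\ge1$ and $\nu=1/(2K)$. Define $G(s)=s^2$ and
$$\Phi(a,b)=(a+b)^2+K\big((a-\nu-\nu b)^+\big)^2.$$
Since $2K\nu=1$, both first derivatives are at least $a+b$, and all second derivatives lie in $[1,2+2K]$. Thus $f_T$ is supermodular, and it belongs to $\mathcal G_\gamma$ by (9).

We have $f_T(S)=G(|S|/m)$ unless $a>\nu+\nu b$. That inequality forces $|S\cap T|>\nu(m+|S|)/2$. If $d\ge4/\nu$, this threshold is at least twice the mean of $|S\cap T|$. It is therefore exceeded with probability at most $e^{-\nu m/12}$, which gives (10). Since $G(1)=1$ and
$$f_T(T)=1+K(1-\nu)^2=K+\frac1{4K}>K,$$
part (b) follows. ∎
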